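\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Minimax-Optimal Reinforcement Learning\\ for Concave Functions of Multiple Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that serves several users is often judged by a concave function of their average rewards. For an unknown ergodic Markov decision process (MDP) with $S$ states, $A$ actions and $K$ rewards, Agarwal and Aggarwal gave a Bayesian regret bound of $\tilde O(LKDS\sqrt{A/T})$ for this problem. Here $L$ is the $\ell_1$-Lipschitz constant of the objective and $D$ is a diameter. We give an algorithm with regret
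\[
\tilde O\Big(G\sqrt{DSA/T}+GDS^2A/T\Big),
\]
where $G\le LK$ is the $\ell_\infty$-Lipschitz constant. The bound holds for every communicating MDP, with high probability and for all $T$ at once. The objective may be non-smooth, the rewards may be random and unknown, and the algorithm knows neither $D$ nor $T$. The leading term matches the lower bound for a single linear reward, up to logarithmic factors. The same rate extends to convex long-term constraints under Slater's condition.
\end{abstract}

\section{Introduction}
A base station that shares a channel, a signal that merges several lanes, and a server that divides its time among clients are all judged on several rewards at once. These rewards are commonly combined through a concave function of their time averages, such as the smallest average among the users. Such an objective is not a sum over time steps, so the usual optimistic dynamic programming does not apply to it directly.

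\citet{AA19} studied this problem with unknown transitions. Their main theorem bounds the regret of posterior sampling by $\tilde O(LKDS\sqrt{A/T})$ plus a mixing term. It assumes an ergodic MDP, known rewards and a Dirichlet prior. For one linear reward the minimax rate is $\sqrt{DSA/T}$, which is smaller by a factor $\sqrt{DS}$. We show that this smaller rate is attainable for every Lipschitz concave objective.

There are two obstacles. First, the value function against which the model error must be measured depends on the data, and confidence sets that cover all value functions cost a factor $\sqrt S$. Second, balancing the rewards may force the agent to alternate between distant parts of the MDP, and each move can cost $D$ steps.

Our algorithm separates the choice of what to play from the task of getting there. A \emph{planner} requests state-action pairs as if it could sample any pair at will. It is penalized whenever a gambler can profit from a mismatch between the inflow and the outflow of its requests. An \emph{executor} then plays each request about three times on the real trajectory, and the surplus samples answer the planner's later requests. Because the requests nearly conserve flow, they can be strung into roughly $\sqrt{SAT/D}$ paths. Reaching a path costs about $D$ steps, which gives a total loss of $\sqrt{DSAT}$.

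Our contributions are the following.
\begin{itemize}
\item A regret bound with the minimax leading term for concave functions of multiple rewards in communicating MDPs (Theorem~\ref{thm:main}). For max-min fairness it depends on $K$ only logarithmically.
\item A procedure that serves nearly balanced requests with few paths and keeps the backlog small at all times (Lemmas~\ref{lem:backlog} and~\ref{lem:threads}).
\item Bounds on regret and violation for average-reward problems with convex constraints (Corollary~\ref{cor:con}).
\end{itemize}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:form} states the problem. Section~\ref{sec:dual} derives the dual certificates used in the analysis. Section~\ref{sec:alg} contains the algorithm and its regret bound, Section~\ref{sec:con} treats constraints, and Section~\ref{sec:end} lists open questions.

\section{Related Work}\label{sec:rel}
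For a single linear reward, \citet{JOA10} proved a lower bound of order $\sqrt{DSAT}$ on the cumulative regret. It was matched by \citet{ZJ19}, and with a tractable algorithm by \citet{BZ24}. \citet{ZZC26} reduced the lower-order terms. These upper bounds use the bias span, which is at most $D$. They do not cover non-linear objectives.

The closest work for concave objectives is that of \citet{Che19}, whose model and benchmark are the ones used here. For smooth objectives, that work obtains $\tilde O(L\|\one_K\|D\sqrt{\Gamma SA/T})$ plus a term that grows with the smoothness constant. In this bound, $L$ is the Lipschitz constant for the norm $\|\cdot\|$, and $\Gamma\le S$ bounds the number of successors of a pair. For non-smooth objectives its rate is $T^{-1/3}$. For ergodic MDPs, \citet{ABA22} obtain a high-probability bound of order $LKT_MS\sqrt{A/T}$, where $T_M$ is the largest hitting time under any policy, and they also handle constraints. We know of no earlier bound for general Lipschitz concave objectives with leading term $\sqrt{DSA/T}$, even under ergodicity.

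For linear constraints in weakly communicating MDPs, \citet{CJL22} obtained $\sqrt T$ cumulative regret through a non-convex program. \citet{YBL26} gave an efficient algorithm for one known constraint. Its bound is $S^2A\sqrt T$ times a polynomial in bias spans that must be known. Their class of MDPs is wider than ours, and their spans are not comparable with $D$.

Episodic problems with concave objectives were studied by \citet{Bra20} and \citet{YTZS21}. \citet{LT26} recently obtained the minimax rate for episodic adversarial losses. Like our planner, their learner avoids the factor $\sqrt S$ by receiving sampled transition errors as part of its loss. Episodes provide free resets, so the routing problem solved here does not arise there.

The planner is assembled from known ideas. Saddle-point methods over state-action pairs with a sampling oracle appear in \citet{Wan17} and \citet{JS20}. The linearization of the objective follows \citet{AD14}. The bandit learner uses the log-barrier \citep{Fos16,WL18}, and its bonuses play the role of the increasing learning rates of \citet{Lee20}. The gambler runs the online Newton step \citep{HAK07} on many intervals, as in work on adaptive regret \citep{HS09,DGS15}.

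The separation of sample requests from sample collection is due to \citet{Tar21}, whose collector pays about $D$ steps per requested sample. We pay this price only when starting or resuming a path. Our travel routine is an optimistic shortest-path method of the kind used there and by \citet{Ros20}. Walks that consume stacks of instructions go back to \citet{DF91}, and the logarithmic test function in Lemma~\ref{lem:threads} is in the spirit of \citet{DV75}. The new ingredient is the executor, together with the bound on its number of paths in terms of the gambler's wealth.

\section{Problem Formulation}\label{sec:form}
The MDP has a state set $\cS$ of size $S$ and $A$ actions. We write $x=(s,a)$ for a state-action pair and $[n]=\{1,\dots,n\}$. Playing $x$ produces an \emph{outcome} $(r,s')\in[0,1]^K\times\cS$, drawn independently of the past from an unknown law that depends on $x$. The reward $r$ has mean $\bar r(x)$ and the next state $s'$ has law $P(\cdot|x)$. The two may be correlated. The agent starts in an arbitrary state and is never reset.

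\begin{definition}[Diameter]
The diameter $D$ is the maximum over $s\ne s'$ of the smallest expected time in which a policy reaches $s'$ from $s$. If $S=1$, we set $D=1$.
\end{definition}

\begin{assumption}\label{as:com}
The MDP is communicating, that is, $D<\infty$.
\end{assumption}

The diameter of \citet{AA19} takes the slowest policy instead of the fastest, so it is at least $D$. Their ergodicity assumption implies Assumption~\ref{as:com}.

\begin{assumption}\label{as:f}
The known objective $f:[0,1]^K\to\mathbb R$ is concave, and $|f(y)-f(y')|\le G\|y-y'\|_\infty$ for all $y,y'$.
\end{assumption}

A function that is $L$-Lipschitz in $\ell_1$ satisfies this with $G=LK$. For $f(y)=\min_ky_k$ we may take $G=1$.

Let $\Omega$ be the set of distributions $\mu$ on pairs such that $\sum_a\mu(s',a)=\sum_x\mu(x)P(s'|x)$ for all $s'$. Write $\bar r(\mu)=\sum_x\mu(x)\bar r(x)$, and let $\bar Y_T$ be the average of the first $T$ reward vectors that the agent receives. The benchmark and the regret are
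\[
f^*=\max_{\mu\in\Omega}f(\bar r(\mu)),\qquad R_T=\big|f^*-f(\bar Y_T)\big|.
\]
In an ergodic MDP, $f^*$ is the value of the best stationary policy, and $\E R_T$ is the regret of \citet{AA19}.

In the algorithm and the lemmas we rescale and shift $f$ so that $G=1$ and $f(\frac12,\dots,\frac12)=0$. Then $|f|\le\frac12$. The letter $C$ denotes absolute constants that may change from line to line. The martingale inequalities (C1)--(C3) are stated in Lemma~\ref{lem:conc} of Appendix~\ref{app:aux}.

\section{Obtaining Dual Certificates}\label{sec:dual}
For $\|\theta\|_1\le1$, let $y_\theta$ maximize $f(y)-\langle\theta,y\rangle$ over $[0,1]^K$. Define the affine function
\[
f_\theta(y)=f(y_\theta)+\langle\theta,y-y_\theta\rangle .
\]
On the cube we have $-\frac12\le f\le f_\theta\le\frac32$. By the minimax theorem,
\[
\min_\theta f_\theta(y)=\max_{y'}\big\{f(y')-\|y-y'\|_\infty\big\}=f(y).
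\]
The \emph{deficit} of $N$ steps with total reward $Y$ is
\begin{equation}\label{eq:def}
\mathrm{Def}(N,Y)=Nf^*-Nf(Y/N)=\max_{\|\theta\|_1\le1}\big\{N(f^*-f_\theta(0))-\langle\theta,Y\rangle\big\}.
\end{equation}
The last expression shows that the deficit is subadditive, and that
\begin{equation}\label{eq:deflip}
|\mathrm{Def}(N,Y)-\mathrm{Def}(N',Y')|\le2|N-N'|+\|Y-Y'\|_\infty .
\end{equation}

For $u\in\mathbb R^\cS$, $x=(s,a)$ and $s'\sim P(\cdot|x)$, put
\[
d_x(u)=\E[u(s')-u(s)],\qquad q_x(u)=\E[(u(s')-u(s))^2],\qquad \psi_x(u)=d_x(u)-2q_x(u).
\]
Every $\mu\in\Omega$ satisfies $\sum_x\mu(x)d_x(u)=0$. Let $\cU=[0,\frac12]^\cS$. The next lemma says that reward above the benchmark always comes with a drift in a fixed potential.

\begin{lemma}\label{lem:cert}
There is a $\theta^*$ with the following property. For every $0<\kappa\le1/(16D)$, some $u\in\cU$ satisfies
\[
\kappa\big(f_{\theta^*}(\bar r(x))-f^*\big)\le\psi_x(u)+16\kappa^2D\qquad\text{for all }x.
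\]
\end{lemma}
\begin{proof}
The function $f_\theta(\bar r(\mu))$ is convex in $\theta$ and affine in $\mu$. By the minimax theorem, some $\theta^*$ has $\max_{\mu\in\Omega}f_{\theta^*}(\bar r(\mu))=f^*$. Linear programming duality gives $v\in\mathbb R^\cS$ with $f_{\theta^*}(\bar r(x))-f^*\le d_x(v)$ for all $x$. In particular $d_x(v)\ge-1$. Optional stopping along a fastest policy from $s$ to $s'$ then gives $v(s)\le v(s')+D$. After a shift, $v\in[0,D]^\cS$.

Take $u=\kappa v+8\kappa^2v^2$, which lies in $\cU$. Since $|u(s')-u(s)|\le2\kappa|v(s')-v(s)|$, we have $q_x(u)\le4\kappa^2q_x(v)$. Also, $d_x(v^2)=q_x(v)+2v(s)d_x(v)\ge q_x(v)-2D$. Together these give $\psi_x(u)\ge\kappa d_x(v)-16\kappa^2D$.
\end{proof}

As a first consequence, no algorithm exceeds the benchmark by much. \citet{Che19} proves a version of this in expectation.

\begin{lemma}\label{lem:over}
Fix an algorithm, a time $T$ and $z\ge1$. With probability at least $1-2e^{-z}$,
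\[
T\big(f(\bar Y_T)-f^*\big)\le C\big(\sqrt{DTz}+Dz\big).
\]
\end{lemma}
\begin{proof}
Let $\kappa=\min\{1/(16D),\sqrt{z/(DT)}\}$ and take $u$ from Lemma~\ref{lem:cert}. Let $X_1,\dots,X_T$ be the pairs played. The increments of $u$ along the trajectory sum to at most $\frac12$. So (C2) and $\log(1+y)\le y$ give $\sum_i\psi_{X_i}(u)\le\frac12+z$. By $f\le f_{\theta^*}$ and (C1) with $\gamma=\kappa$,
\[
T\big(f(\bar Y_T)-f^*\big)\le\sum_i\big(f_{\theta^*}(\bar r(X_i))-f^*\big)+\kappa T+\frac z\kappa\le17\kappa DT+\frac{3z}{\kappa}.\qedhere
\]
\end{proof}

\section{Request-based Algorithm}\label{sec:alg}
The algorithm takes a confidence level $\delta\in(0,1)$. It runs in epochs with parameters $H=16,32,64,\dots$, and each epoch starts without data. In the epoch with parameter $H$, let $n=2^m$ be the smallest power of two with $n\ge SAH^2$, and set
\begin{equation}\label{eq:par}
\eta=\frac1H,\qquad\epsilon=\frac{\delta}{2Kn},\qquad\iota=\Big\lceil20\log\frac1\epsilon\Big\rceil,\qquad\Lambda=SAH\iota^2 .
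\end{equation}
We will use that $\eta^2n\le2SA$, $\;m+1\le\iota\le1/\epsilon$, and $1+\log_2\Lambda\le\iota$. A \emph{dyadic interval} of level $\ell\in\{0,\dots,m\}$ is a set $\{(i-1)2^\ell+1,\dots,i2^\ell\}\subseteq[n]$.

\subsection{Algorithm Description}

\paragraph{The planner.}
In round $t\in[n]$ the planner draws a request $x_t=(s_t,a_t)$ from a distribution $p_t$ and reads an outcome $(r_t,s'_t)$ of that pair. The state $s_t$ need not be the agent's current state. Write $\Delta_tu=u(s'_t)-u(s_t)$ and $\hat r_t=\frac1t\sum_{\tau\le t}r_\tau$. The planner has three parts.

\emph{Linearization.} The vector $\theta_t$ is the weighted average of the $2K$ signed unit vectors $e\in\mathbb R^K$, with weights proportional to $\exp(-\eta\sum_{\tau<t}\langle e,r_\tau-y_{\theta_\tau}\rangle)$.

\emph{Gambler.} Each dyadic interval $I$ has bets $u_{I,t}\in\cU$ for $t\in I$, starting from $0$. With $e_s$ the unit vector of state $s$, they are updated by
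\begin{gather*}
\nabla_{I,t}=\frac{e_{s'_t}-e_{s_t}}{1+\Delta_tu_{I,t}},\qquad
\Sigma_{I,t}=\mathrm{Id}+\frac13\sum_{\tau\in I,\,\tau\le t}\nabla_{I,\tau}\nabla_{I,\tau}^\top,\\
u_{I,t+1}=\arg\min_{u\in\cU}\big\|u-u_{I,t}-\Sigma_{I,t}^{-1}\nabla_{I,t}\big\|_{\Sigma_{I,t}} .
\end{gather*}
The wealth of an interval, the wealth of a level, and the total wealth are
\[
W_{I,t}=\prod_{\tau\in I,\,\tau\le t}(1+\Delta_\tau u_{I,\tau}),\quad
W^{(\ell)}_t=\prod_{I\text{ of level }\ell}\frac{n-1+W_{I,t}}{n},\quad
W_t=\frac1{m+1}\sum_{\ell=0}^mW^{(\ell)}_t .
\]
We abbreviate $W_I=W_{I,n}$. If $I_\ell$ is the interval of level $\ell$ that contains $t$, the combined bet is
\[
u_t=\sum_{\ell=0}^m\frac{W^{(\ell)}_{t-1}}{(m+1)W_{t-1}}\cdot\frac{W_{I_\ell,t-1}}{n-1+W_{I_\ell,t-1}}\,u_{I_\ell,t}\ \in\ \cU .
\]
Then $W_0=1$ and $W_t=W_{t-1}(1+\Delta_tu_t)$. Let $\mathcal I$ be any family of dyadic intervals of one level inside $[t]$. Since $(1-1/n)^n\ge\frac14$,
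\begin{equation}\label{eq:wealth}
W_t\ge\tfrac14,\qquad\sum_{I\in\mathcal I}\log W_I\le\log W_t+(|\mathcal I|+1)\iota .
\end{equation}

\emph{Bandit learner.} Start from scores $Q_1=0$. Let $p_t(x)=1/(\nu_t-Q_t(x))$, where $\nu_t>\max_xQ_t(x)$ makes $p_t$ sum to one. The \emph{scale} of $x$ in round $t$ is the integer $j\ge1$ with $2^{-j}<p_t(x)\le2^{1-j}$. The bonus $b_t(x)$ is $\frac14$ if $x$ had this scale in fewer than $8\iota$ earlier rounds, and it is $0$ otherwise. The gain and the update are
\begin{equation}\label{eq:bandit}
g_t=\eta f_{\theta_t}(r_t)-\frac{\Delta_tu_t}{24},\qquad
Q_{t+1}(x)=Q_t(x)+\frac{(g_t+g_t^2)\one\{x_t=x\}+b_t(x)}{p_t(x)} .
\end{equation}
Note that $|g_t|\le\frac3{32}+\frac1{48}<\frac18$.

\paragraph{The executor.}
Request $t$ issues three \emph{tickets} for the pair $x_t$, placed at state $s_t$. They have \emph{heights} $0$, $0$ and $\xi_t$, where the $\xi_t$ are independent and uniform on $(0,1]$. The agent \emph{uses} a ticket at its current state by playing the ticket's action, and it stores the outcome for the planner. Define
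\[
\lambda_\ell=\frac{\min\{1,\Lambda2^{-\ell}\}}{m+1}\quad(0\le\ell\le m),\qquad
c_\ell=1-\sum_{j=\ell+1}^m\lambda_j\quad(-1\le\ell\le m).
\]
Thus $0\le c_{-1}<c_0<\dots<c_m=1$. The tickets of an interval $I$ are those issued in its rounds. If $I$ has level $\ell$, an unused ticket of $I$ is \emph{available} when its height is at most $c_\ell$. It is \emph{due} when its height is at most $c_{\ell-1}$.

Tickets are used along \emph{threads}, which are paths that can be paused and resumed. The procedure \textsc{Fill}$(I)$ in Algorithm~\ref{alg:main} first resumes the threads of the subintervals of $I$. It then starts new threads until no ticket of $I$ is due.

\begin{algorithm}[t]
\caption{Request and Route}\label{alg:main}
\begin{algorithmic}[1]
\For{$H=16,32,64,\dots$}
\State Start an epoch with parameters \eqref{eq:par}; end it at once if it reaches $\Lambda$ travel steps
\For{$t=1,\dots,n$}
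\State Draw $x_t\sim p_t$ and issue its three tickets
\If{$\Lambda$ divides $t$, or no unread outcome of $x_t$ is stored}
\State \Call{Fill}{$I$} for each maximal dyadic interval $I\subseteq[t]$ not yet filled\label{line:sync}
\EndIf
\State Read the oldest unread outcome of $x_t$ as $(r_t,s'_t)$, and update the planner
\EndFor
\EndFor
\Procedure{Fill}{$I$}
\State \Call{Extend}{$w,I$} for each thread $w$ created in a fill of a subinterval of $I$
\While{some state has a due ticket of $I$}
\State Among such states, choose one where this fill has created the fewest threads
\State Create a thread $w$ with that state as origin and endpoint; \Call{Extend}{$w,I$}
\EndWhile
\EndProcedure
\Procedure{Extend}{$w,I$}
\State Travel to the endpoint of $w$\Comment{one \emph{trip}}
\State While the current state has an available ticket of $I$, use one of least height
\State Make the current state the endpoint of $w$
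\EndProcedure
\end{algorithmic}
\end{algorithm}

After Line~\ref{line:sync}, all tickets of height $0$ have been used. A pair requested $k$ times so far then has at least $2k$ stored outcomes. So the planner can continue, and that pair causes no shortage until it has been requested more than $2k$ times. It follows that in the first $t$ rounds,
\begin{equation}\label{eq:sync}
\text{Line~\ref{line:sync} runs at most } t/\Lambda+SA\iota\text{ times.}
\end{equation}

\paragraph{Travel.}
Travel steps use no tickets, and the travel routine learns only from its own samples. Suppose it has played $x$ exactly $k$ times. If $k\ge1$, let $k'$ be the largest power of two with $k'\le k$. Let $\hat p$ be the empirical law of the first $k'$ next states, and put
\[
\mathcal C_x=\Big\{\text{distributions }p:\ \big|\sqrt{p(s')}-\sqrt{\hat p(s')}\big|\le\sqrt{\iota/k'}\ \text{ for all }s'\Big\}.
\]
If $k=0$, the set $\mathcal C_x$ contains all distributions. For a target $s^\dagger$, the routine maximizes $\sum_sV(s)$ subject to
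\begin{equation}\label{eq:lp}
V(s^\dagger)=0,\qquad V(s)\le1+\langle p,V\rangle\quad\text{for all }s\ne s^\dagger,\ a,\ p\in\mathcal C_{(s,a)} .
\end{equation}
At state $s$ it plays an action that has a tight constraint, or any action if the program is unbounded. It recomputes $V$ when a trip starts and when some $\mathcal C_x$ changes. The sets $\mathcal C_x$ are boxes intersected with the simplex, so \eqref{eq:lp} is a linear program with an efficient separation oracle.

Each completed round consumes the outcome of a different real step. Up to step $T$, the algorithm therefore solves polynomially many convex problems of polynomial size. We treat their solutions as exact.

\subsection{Regret}
The proof has two halves. Every epoch has deficit $O(\Lambda)$ at all times, whatever the value of $D$. Once $H$ is large compared with $DS$, the epoch also lasts about $SAH^2/D$ steps. Hence $H$ grows only to about $\sqrt{DT/(SA)}$.

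The planner and the executor share samples, so we first fix the probability space of an epoch, conditionally on the earlier epochs. Give each pair an infinite stack of independent outcomes. The $k$th ticket used for $x$ reveals entry $k$ of its stack, and the $k$th request for $x$ reads entry $k$. Travel steps use separate randomness. This construction does not change the law of the process, and it has three consequences.
\begin{enumerate}
\item[(P1)] The planner's run is a function of the stacks and of its own random draws. It is therefore defined for all $n$ rounds, even if the epoch ends early. Given the planner's past and $x_t$, the outcome $(r_t,s'_t)$ is a fresh outcome of $x_t$.
\item[(P2)] The heights $\xi_t$ are independent of the planner's entire run.
\item[(P3)] The planner reads only revealed entries. So, given everything the agent has seen, each real step has a fresh outcome.
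\end{enumerate}
Each concentration bound below uses only one of these facts, and we combine the bounds by a union bound. The next four lemmas concern a single epoch.

\begin{lemma}[Planner]\label{lem:plan}
With probability at least $1-\epsilon$, the following hold for all $t\le n$.
\begin{enumerate}
\item[(a)] $t\big(f^*-f(\hat r_t)\big)\le C\Lambda$.
\item[(b)] If $H\ge768D$ and $t\le SAH^2/D$, then $\log W_t\le CSA\iota^2$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof Sketch]
The bandit learner competes with an optimal $\mu^*\in\Omega$, against which no bet has any drift. This bounds $\log W_t$ by the planner's excess over $f^*$, and (a) follows from $W_t\ge\frac14$. By Lemma~\ref{lem:cert}, a large excess would let the gambler earn twice that bound, which gives (b). Appendix~\ref{app:plan} has the full proof.
\end{proof}

\begin{lemma}[Backlog]\label{lem:backlog}
With probability at least $1-\epsilon$, the following holds at every moment of the epoch. Suppose that $t$ requests have been issued and $N$ real steps with total reward $Y$ have been taken. Then $|N-3t|\le9\Lambda$ and $\|Y-3t\hat r_t\|_\infty\le C\Lambda$.
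\end{lemma}
\begin{proof}[Proof Sketch]
A filled interval leaves only about $\Lambda/(m+1)$ tickets unused, and $[t]$ splits into at most $m+1$ dyadic intervals. Appendix~\ref{app:backlog} has the full proof.
\end{proof}

The next lemma is the central step. It says that requests against which the gambler earned little can be served by few threads.

\begin{lemma}[Threads]\label{lem:threads}
With probability at least $1-\epsilon$, every fill of an interval $I$ of level $\ell$, completed or not, creates at most
\[
C\iota^2\max\{1,2^\ell/\Lambda\}\,(\log W_I+3S\iota)
\]
threads.
\end{lemma}
\begin{proof}[Proof Sketch]
Let $\rho(s)$ be the height up to which the tickets at $s$ have been used. A thread whose origin still has a due ticket runs from the lowest value of $\rho$ to the highest. Many such threads force the requests to drift upward in $\rho$, and then betting on $\rho$ would have been profitable. Appendix~\ref{app:threads} has the full proof.
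\end{proof}

\begin{lemma}[Travel]\label{lem:travel}
With probability at least $1-\epsilon$, whenever $J$ trips have been started, the number of travel steps taken is at most $CD(J+S^2A\iota^2)$.
\end{lemma}
\begin{proof}[Proof Sketch]
A bounded quadratic function of $V$ has drift of order $1/D$ per step, up to the squared Hellinger width of $\mathcal C_x$. Appendix~\ref{app:travel} has the full proof.
\end{proof}

These lemmas combine to give the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:com} and~\ref{as:f}, let $\cL=\log(4SAKT/\delta)$ and
\[
\mathcal B_T=\cL^3\sqrt{\frac{DSA}{T}}+\cL^6\,\frac{DS^2A}{T}.
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies $R_T\le CG\mathcal B_T$ for all $T\ge1$. Moreover, $\E R_T\le CG\mathcal B_T$ for all $T\ge1$.
\end{theorem}
\begin{proof}
We may take $G=1$. Call an epoch \emph{good} if the events of Lemmas~\ref{lem:plan}--\ref{lem:travel} hold. Given the past, an epoch fails to be good with probability at most $4\epsilon\le2\delta/n\le2\delta/H^2$. So all epochs are good with probability at least $1-\delta/2$.

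\emph{Step 1: the deficit of a good epoch.} Lemma~\ref{lem:plan}(a) gives $\mathrm{Def}(3t,3t\hat r_t)\le C\Lambda$. By Lemma~\ref{lem:backlog} and \eqref{eq:deflip}, every initial segment of a good epoch has deficit at most $C\Lambda$.

\emph{Step 2: the number of trips.} Consider a good epoch with $H\ge768D$, and let $t\le SAH^2/D$. Let $k_\ell$ count the intervals of level $\ell$ whose fill starts in the first $t$ rounds. These intervals are disjoint subsets of $[t]$, and Line~\ref{line:sync} fills at most one of them each time it runs. By \eqref{eq:sync}, $k_\ell\le\min\{t2^{-\ell},\,t/\Lambda+SA\iota\}$. Hence, when $k_\ell\ge1$,
\[
\max\{1,2^\ell/\Lambda\}\le1+t/\Lambda,\qquad k_\ell\max\{1,2^\ell/\Lambda\}\le t/\Lambda+SA\iota .
\]
By Lemma~\ref{lem:threads}, \eqref{eq:wealth} and Lemma~\ref{lem:plan}(b), the number of threads created at level $\ell$ is at most
\[
C\iota^2\max\{1,2^\ell/\Lambda\}\,(SA\iota^2+k_\ell S\iota)\le C\iota^4SA\,(t/\Lambda+S).
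\]
There are at most $\iota$ levels, and a thread is extended at most once per level. So the first $t$ rounds start at most $C\iota^6SA(t/\Lambda+S)$ trips. By Lemma~\ref{lem:travel}, their number of travel steps is at most
\begin{equation}\label{eq:trav}
C_0D\iota^6SA\,(t/\Lambda+S),
\end{equation}
for an absolute constant $C_0\ge1$.

\emph{Step 3: the length of a good epoch.} Suppose that $H\ge C_1DS\iota^4$, where $C_1$ is a large absolute constant. Put $t^*=\lfloor SAH^2/(4C_0D\iota^2)\rfloor\le n$. At $t=t^*$, each of the two terms in \eqref{eq:trav} is at most $\Lambda/4$. The travel budget is thus not reached, and the epoch completes round $t^*$. For large $C_1$ we also have $t^*\ge5\Lambda$. By Lemma~\ref{lem:backlog}, the number of steps in the epoch is at least
\[
3t^*-9\Lambda\ge t^*\ge\frac{SAH^2}{C_1D\iota^2}.
\]

\emph{Step 4: summing over epochs.} Every epoch, good or not, lasts at least $\min\{n,\Lambda\}\ge H$ steps. So an epoch that begins by step $T$ has $H\le\max\{16,2T\}$ and $\iota\le C\cL$. Let
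\[
H_T=C_2\Big(\cL\sqrt{DT/(SA)}+DS\cL^4\Big),
\]
with $C_2\ge16$ large. By Step 3, a good epoch with $H\ge H_T$ that begins by step $T$ lasts at least $T$ steps. If all epochs are good, those that begin by step $T$ therefore have $H<2H_T$. Subadditivity of the deficit and Step 1 give
\[
T\big(f^*-f(\bar Y_T)\big)\le\sum_{H<2H_T}CSAH\cL^2\le CSAH_T\cL^2\le CT\mathcal B_T ,
\]
where the sum runs over powers of two. For the other sign, apply Lemma~\ref{lem:over} with $z=\log(8T^2/\delta)$. Its failure probabilities sum over $T$ to at most $\delta/2$. This proves the first claim.

\emph{Step 5: the expectation.} The deficit of any part of an epoch is at most the length of the epoch, which is at most $3n+\Lambda$. The epoch is not good with probability at most $2/n$. So, given that an epoch begins by step $T$, the positive part of its deficit up to step $T$ has expectation at most $C\Lambda\le CSAH\cL^2$.

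The epochs with $H<2H_T$ thus contribute at most $CT\mathcal B_T$. For $H\ge H_T$, the epoch with parameter $2H$ begins by step $T$ only if its predecessor is not good. These epochs contribute at most $\sum_H(2/H^2)\,CSAH\cL^2\le CSA\cL^2$. Finally, the failure of Lemma~\ref{lem:over} adds at most $\delta/(4T^2)$ to $\E R_T$, because $R_T\le1$.
\end{proof}

The leading term cannot be improved beyond logarithmic factors. Theorem~5 of \citet{JOA10} covers $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$. It states that every algorithm has expected cumulative regret $\Omega(\sqrt{DSAT})$ on some MDP with these parameters and one reward in $[0,1]$. Copy that reward into all $K$ coordinates and take $f(y)=L\sum_ky_k$. This gives $\E R_T=\Omega(G\sqrt{DSA/T})$ with $G=LK$. So Theorem~\ref{thm:main} is minimax optimal over communicating MDPs, up to logarithmic factors, for $T\ge DS^3A$.

Up to logarithmic factors, Theorem~\ref{thm:main} also implies the rate of \citet{AA19} for every $T$. If $DS\sqrt{A/T}\le1$, then $DS^2A/T\le DS\sqrt{A/T}$. Otherwise that rate is weaker than the trivial bound $R_T\le G$. Since our bound holds for each MDP, it can be averaged over any prior.

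\section{Long-Term Constraints}\label{sec:con}
Since the objective may be non-smooth, constraints can be handled by an exact penalty. Let $f_0$ be concave and $h$ convex, both $1$-Lipschitz in $\ell_\infty$. For example, $h$ may be the largest of several linear constraint violations. Put
\[
f_0^*=\max\{f_0(\bar r(\mu)):\ \mu\in\Omega,\ h(\bar r(\mu))\le0\},\qquad h_+=\max\{h,0\}.
\]

\begin{corollary}\label{cor:con}
Suppose that some $\mu_0\in\Omega$ has $h(\bar r(\mu_0))\le-\zeta$, for a known $\zeta\in(0,1]$. Run Algorithm~\ref{alg:main} with $f=f_0-2h_+/\zeta$. With probability at least $1-2\delta$, for all $T$,
\[
f_0^*-f_0(\bar Y_T)\le C\mathcal B_T/\zeta,\qquad h(\bar Y_T)\le C\mathcal B_T .
\]
\end{corollary}
\begin{proof}
Let $\mu\in\Omega$ have $h(\bar r(\mu))=\alpha>0$. Mixing in $\mu_0$ with weight $\alpha/(\alpha+\zeta)$ makes it feasible, so $f_0(\bar r(\mu))\le f_0^*+\alpha/\zeta$. Hence both $f$ and $f'=f_0-h_+/\zeta$ have benchmark $f_0^*$. Both are concave and $(3/\zeta)$-Lipschitz. The first bound follows from Theorem~\ref{thm:main} and $f_0\ge f$. For the second, write
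\[
h_+(\bar Y_T)/\zeta=\big(f'(\bar Y_T)-f_0^*\big)+\big(f_0^*-f(\bar Y_T)\big).
\]
Apply Lemma~\ref{lem:over} to $f'$ with $z=\log(8T^2/\delta)$, and Theorem~\ref{thm:main} to $f$.
\end{proof}

\section{Conclusion}\label{sec:end}
In a communicating MDP, any Lipschitz concave function of the average rewards can be optimized at the minimax rate of a single linear reward, without knowledge of the horizon or the diameter. We have not optimized the constants or the logarithmic factors, and we make no claim about practical performance. It remains open whether the additive term $DS^2A/T$ can be removed. It is also open whether the result extends to weakly communicating MDPs, where some requests cannot be served at all.

\appendix
\section{Proof of Auxiliary Lemmas}\label{app:aux}

\subsection{Martingale inequalities}
\begin{lemma}\label{lem:conc}
Let $(X_i)$ be an adapted sequence, and let $\E_i$ denote expectation given the past. Each statement below holds with probability at least $1-e^{-z}$, simultaneously for all partial sums.
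\begin{enumerate}
\item[(C1)] If $|X_i|\le1$ and $\gamma\in(0,1]$ is fixed, then $\sum(X_i-\E_iX_i)\le\gamma\sum\E_iX_i^2+z/\gamma$.
\item[(C2)] If $|X_i|\le\frac12$, then $\sum(\E_iX_i-2\E_iX_i^2)\le\sum\log(1+X_i)+z$.
\item[(C3)] If $|X_i|\le\frac12$, then $\sum\E_iX_i\le\sum(X_i+X_i^2)+z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $|y|\le1$ we have $e^y\le1+y+y^2$. For $|y|\le\frac12$ we have $(1+y)^{-1}\le1-y+2y^2$ and $e^{-y-y^2}\le1-y$. Hence each of
\[
e^{\gamma(X_i-\E_iX_i)-\gamma^2\E_iX_i^2},\qquad\frac{e^{\E_iX_i-2\E_iX_i^2}}{1+X_i},\qquad e^{\E_iX_i-X_i-X_i^2}
\]
has conditional mean at most one. Their running products are nonnegative supermartingales, and Ville's maximal inequality gives the claims.
\end{proof}

\subsection{Bounding the regret of the gambler}
The following is the standard analysis of \citet{HAK07}, with the constants that we need.

\begin{lemma}\label{lem:ons}
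For every dyadic $I$, every $t$ and every $u\in\cU$,
\[
\sum_{\tau\in I,\,\tau\le t}\log(1+\Delta_\tau u)\le\log W_{I,t}+S\iota .
\]
In particular, $\log W_I\ge-S\iota$.
\end{lemma}
\begin{proof}
Drop the index $I$, and let $\Sigma=\mathrm{Id}$ before the first round of $I$. Put $w_\tau=\langle\nabla_\tau,u-u_\tau\rangle$. Then $1+w_\tau=(1+\Delta_\tau u)/(1+\Delta_\tau u_\tau)\in[\frac13,3]$. On this range, $\log(1+w_\tau)\le w_\tau-w_\tau^2/6$. Projection does not increase the distance to $u$, so
\[
\|u_{\tau+1}-u\|^2_{\Sigma_\tau}\le\|u_\tau-u\|^2_{\Sigma_{\tau-1}}+\tfrac13w_\tau^2-2w_\tau+\nabla_\tau^\top\Sigma_\tau^{-1}\nabla_\tau .
\]
The last term is at most $3\log(\det\Sigma_\tau/\det\Sigma_{\tau-1})$, and $\|\nabla_\tau\|_2^2\le8$. Summing over $\tau$ gives $2\sum_\tau\log(1+w_\tau)\le S/4+3S\log(1+3n)\le2S\iota$. The final claim is the case $u=0$.
\end{proof}

\subsection{Bounding the regret of the bandit learner}
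Let $\bar g_t(x)=\eta f_{\theta_t}(\bar r(x))-d_x(u_t)/24$. By (P1), this is the mean of $g_t$ given the planner's past and $x_t=x$.

\begin{lemma}\label{lem:bandit}
With probability at least $1-\epsilon/2$, for all $t\le n$ and all $x$,
\[
\sum_{\tau\le t}\bar g_\tau(x)\le\sum_{\tau\le t}(g_\tau+3g_\tau^2)+10SA\iota^2 .
\]
\end{lemma}
\begin{proof}
We show that $Q_{t+1}(x)$ lies between the two sides. Let $\beta_t(x)$ be the numerator in the update \eqref{eq:bandit}. Then $-\frac18\le\beta_t(x)\le\frac12$ and
\begin{equation}\label{eq:gap}
\nu_t-Q_{t+1}(x)=(1-\beta_t(x))(\nu_t-Q_t(x))>0 .
\end{equation}

\emph{The number of scales.} By \eqref{eq:gap}, $\nu_{t+1}\le\max_xQ_{t+1}(x)+SA\le\nu_t+SA$. Hence $\nu_t\le tSA$. Except with probability $nSA\epsilon^3\le\epsilon/4$, we have $p_t(x_t)\ge\epsilon^3$ for all $t\le n$. On this event $Q_t(x)\ge-n\epsilon^{-3}/8$, so $1/p_t(x)\le\epsilon^{-4}$ for all $x$ and all $t\le n+1$. Thus all scales are at most $\iota$, and at most $8SA\iota^2$ bonuses are given.

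\emph{Upper bound.} Let $\Phi_t$ be the minimum of $\nu-\sum_x\log(\nu-Q_t(x))$ over $\nu>\max_xQ_t(x)$. It is attained at $\nu_t$, and $\Phi_1\le SA$. Using $\nu_t$ as a candidate for $\Phi_{t+1}$ and applying \eqref{eq:gap} gives
\[
\Phi_{t+1}-\Phi_t\le-\sum_x\log(1-\beta_t(x)).
\]
A pair with a bonus contributes at most $\log2<\frac78$. If $x_t$ has no bonus, it contributes at most $\beta_t(x_t)+\beta_t(x_t)^2\le g_t+3g_t^2$. All other pairs contribute zero. Since $g_t\ge-\frac18$, the increment is at most $g_t+3g_t^2$ plus the number of bonuses in round $t$. Therefore
\[
Q_{t+1}(x)<\nu_{t+1}=\Phi_{t+1}+\sum_{x'}\log\frac1{p_{t+1}(x')}\le\sum_{\tau\le t}(g_\tau+3g_\tau^2)+10SA\iota^2 .
\]

\emph{Lower bound.} Fix $x$ and $j\le\iota$, and let $\mathcal T$ be the set of rounds in which $x$ has scale $j$. Apply (C3) with $z=\iota$ to $X_\tau=2^{-j}g_\tau\one\{\tau\in\mathcal T,\,x_\tau=x\}/p_\tau(x)$. Since $2^{-j}<p_\tau(x)$ on $\mathcal T$, we obtain, for all $t$,
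\[
\sum_{\tau\in\mathcal T\cap[t]}\bar g_\tau(x)\le\sum_{\tau\in\mathcal T\cap[t]}\frac{(g_\tau+g_\tau^2)\one\{x_\tau=x\}}{p_\tau(x)}+2^j\iota .
\]
The union bound over $x$ and $j$ costs $SA\iota e^{-\iota}\le\epsilon/4$.

If $|\mathcal T\cap[t]|\ge8\iota$, the bonuses of these rounds add at least $8\iota\cdot\frac14\cdot2^{j-1}=2^j\iota$ to the score of $x$. Otherwise every one of these rounds has a bonus, and so it raises the score by at least $\frac18\ge\bar g_\tau(x)$. In both cases, the score increments over $\mathcal T\cap[t]$ sum to at least $\sum_{\tau\in\mathcal T\cap[t]}\bar g_\tau(x)$. Summing over $j$ gives $\sum_{\tau\le t}\bar g_\tau(x)\le Q_{t+1}(x)$.
\end{proof}

\section{Proof of Lemmas from the Main Text}

\subsection{Proof of Lemma~\ref{lem:plan}}\label{app:plan}
\begin{proof}
Exponential weights with $2K$ experts and losses in $[-1,1]$ have regret at most $\log(2K)/\eta+\eta t/2$ after $t$ rounds \citep[Theorem~2.2, rescaled]{CL06}. With $\bar y=\frac1t\sum_{\tau\le t}y_{\theta_\tau}$, this reads
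\[
\sum_{\tau\le t}\langle\theta_\tau,r_\tau-y_{\theta_\tau}\rangle\le-t\|\hat r_t-\bar y\|_\infty+\frac{\log(2K)}\eta+\frac{\eta t}2 .
\]
By Assumption~\ref{as:f}, $\sum_{\tau\le t}f(y_{\theta_\tau})\le tf(\bar y)\le tf(\hat r_t)+t\|\hat r_t-\bar y\|_\infty$. Adding the two bounds and multiplying by $\eta$ gives
\begin{equation}\label{eq:hedge}
\eta\sum_{\tau\le t}f_{\theta_\tau}(r_\tau)\le\eta tf(\hat r_t)+\iota+SA .
\end{equation}

Let $\mu^*\in\Omega$ attain $f^*$. Then $\sum_x\mu^*(x)\bar g_\tau(x)=\eta f_{\theta_\tau}(\bar r(\mu^*))\ge\eta f^*$. Next, put $y=\Delta_\tau u_\tau\in[-\frac12,\frac12]$. Since $\log(1+y)\le y-y^2/4$,
\[
g_\tau+3g_\tau^2\le\eta f_{\theta_\tau}(r_\tau)+14\eta^2-\frac{y-y^2/4}{24}\le\eta f_{\theta_\tau}(r_\tau)+14\eta^2-\frac{\log(1+y)}{24}.
\]
Average Lemma~\ref{lem:bandit} over $x\sim\mu^*$ and use \eqref{eq:hedge}. With $E_t=t(f(\hat r_t)-f^*)$, the result is
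\begin{equation}\label{eq:key}
\log W_t\le24\eta E_t+CSA\iota^2 .
\end{equation}
Part (a) follows because $W_t\ge\frac14$.

For (b), take $u$ from Lemma~\ref{lem:cert} with $\kappa=48\eta\le1/(16D)$. We use (P1), conditioning on the planner's past and $x_\tau$. Apply (C1) to $\langle\theta^*,r_\tau\rangle$ with $\gamma=\eta$, and (C2) to $\Delta_\tau u$, both with $z=\iota$. Except with probability $2e^{-\iota}\le\epsilon/2$, for all $t\le SAH^2/D$,
\begin{align*}
48\eta E_t&\le\kappa\sum_{\tau\le t}\big(f_{\theta^*}(\bar r(x_\tau))-f^*\big)+48(\eta^2t+\iota)\\
&\le\sum_{\tau\le t}\psi_{x_\tau}(u)+16\kappa^2Dt+CSA\iota
\ \le\ \sum_{\tau\le t}\log(1+\Delta_\tau u)+CSA\iota .
\end{align*}
By Lemma~\ref{lem:ons} for $I=[n]$ and $W_{[n],t}\le(m+1)nW_t$, the right side is at most $\log W_t+CSA\iota$. Substituting into \eqref{eq:key} gives $\log W_t\le\frac12\log W_t+CSA\iota^2$, which proves (b).
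\end{proof}

\subsection{Proof of Lemma~\ref{lem:backlog}}\label{app:backlog}
\begin{proof}
We have $1-c_{\ell-1}=\sum_{j\ge\ell}\lambda_j\le2\Lambda2^{-\ell}/(m+1)$. By (C1) with $\gamma=1$ and $z=\iota$, an interval of level $\ell$ has at most $4\Lambda/(m+1)+\iota$ tickets of height above $c_{\ell-1}$. Once the interval has been filled, only these tickets can remain unused.

Let $t'$ be the last round in which Line~\ref{line:sync} was completed, or $0$ if there is none. Then $t-t'\le\Lambda$, and $[t']$ is a union of at most $m+1$ filled intervals. So at most $4\Lambda+\iota^2+3\Lambda\le8\Lambda$ of the $3t$ tickets are unused. There are at most $\Lambda$ travel steps, so $|N-3t|\le9\Lambda$.

Now apply (C1) with $\gamma=\eta$ and $z=\iota$ to each reward coordinate, with both signs. By (P3), the total reward of the used tickets is within $3\eta n+\iota H\le\Lambda$ of the sum of their mean rewards, in $\ell_\infty$. By (P1), $t\hat r_t$ is within $\Lambda$ of $\sum_{\tau\le t}\bar r(x_\tau)$. Unused tickets and travel steps account for at most $9\Lambda$ more. Hence $\|Y-3t\hat r_t\|_\infty\le13\Lambda$. The total failure probability is at most $(2n+4K)e^{-\iota}\le\epsilon$.
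\end{proof}

\subsection{Proof of Lemma~\ref{lem:threads}}\label{app:threads}
\begin{proof}
\emph{Step 1: the good event.} Let $M=(m+1)n^2\lceil1/\epsilon\rceil$ and $\mathcal G=\{0,1/M,\dots,1\}$. Every $c_\ell$ lies in $\mathcal G$. Except with probability $n^2/(2M)\le\epsilon/2$, the heights $\xi_1,\dots,\xi_n$ lie in distinct cells $((i-1)/M,\,i/M]$.

Fix a dyadic $I$ and $\rho\in\mathcal G^\cS$, and put $\phi=\log(2+\rho)$. Write $\sum_{\rm used}$ for a sum over the tickets of $I$ used so far. In such a sum, $x=(s,a)$ is the ticket's pair and $s'$ is the real next state. With $\gamma=1/18$ and $z=S\iota$, Lemma~\ref{lem:conc} gives
\begin{align}
\sum_{\rm used}\big(\phi(s')-\phi(s)\big)&\le\sum_{\rm used}\big(d_x(\phi)+\gamma q_x(\phi)\big)+18S\iota\quad\text{at all times},\label{eq:e1}\\
\sum_{t\in I}\one\{\xi_t\le\rho(s_t)\}\,d_{x_t}(\phi)&\le\sum_{t\in I}\big(\rho(s_t)d_{x_t}(\phi)+\gamma q_{x_t}(\phi)\big)+18S\iota,\label{eq:e2}\\
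\sum_{t\in I}\psi_{x_t}(\rho/36)&\le\sum_{t\in I}\log(1+\Delta_t\rho/36)+S\iota .\label{eq:e3}
\end{align}
Here \eqref{eq:e1} is (C1) in real time, by (P3). Inequality \eqref{eq:e2} is (C1) conditionally on the planner's run, by (P2) and $d_x^2\le q_x$. Inequality \eqref{eq:e3} is (C2), by (P1).

There are at most $2n(M+1)^S\le\epsilon^{-5S}$ choices of $(I,\rho)$, and $3\epsilon^{-5S}e^{-S\iota}\le\epsilon/2$. We may therefore assume that the cells are distinct and that \eqref{eq:e1}--\eqref{eq:e3} hold for all $(I,\rho)$. The rest of the proof is deterministic.

\emph{Step 2: the test function.} Consider the fill of an interval $I$ of level $\ell$, at a moment just before it creates a thread. Call a thread \emph{relevant} if it was created in this fill or in a fill of a subinterval of $I$. Every earlier fill that used tickets of $I$ was for a proper subinterval of $I$. This has two consequences. The relevant threads partition the used tickets of $I$ into paths, and the tickets of $I$ used before this fill have height at most $c_{\ell-1}$. Moreover, every relevant thread has already been extended in this fill, so it ends at a state with no available ticket.

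Let $U$ be the set of states that have a due ticket. Define $\rho\in\mathcal G^\cS$ as follows.
\begin{itemize}
\item If $s\in U$, let $\rho(s)=c_{\ell-1}$.
\item If $s$ has no available ticket, let $\rho(s)=c_\ell$.
\item Otherwise, let $\rho(s)$ be the left endpoint of the cell that contains the lowest available ticket at $s$.
\end{itemize}
Then $c_{\ell-1}\le\rho\le c_\ell$. The fill uses the tickets at each state in increasing order of height, and positive heights lie in distinct cells. Hence, at $s\notin U$, the used tickets of $I$ are exactly those of height at most $\rho(s)$. At $s\in U$, they form a subset of those tickets.

\emph{Step 3: counting threads with origin in $U$.} Let $J_U$ be the number of relevant threads with origin in $U$. The increments of $\phi$ telescope along each thread, and each thread ends where $\phi$ takes its maximum value $\log(2+c_\ell)$. Therefore
\begin{equation}\label{eq:low}
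\sum_{\rm used}\big(\phi(s')-\phi(s)\big)\ge J_U\log\frac{2+c_\ell}{2+c_{\ell-1}}\ge\frac{J_U\lambda_\ell}3 .
\end{equation}

We now bound the same sum from above. The function $\phi$ is minimal on $U$, so $d_x(\phi)\ge0$ for pairs at states of $U$. Adding the due tickets to the right side of \eqref{eq:e1} can thus only increase it. Request $t$ is then counted exactly $2+\one\{\xi_t\le\rho(s_t)\}$ times. By \eqref{eq:e2},
\[
\sum_{\rm used}\big(\phi(s')-\phi(s)\big)\le\sum_{t\in I}\Big((2+\rho(s_t))\,d_{x_t}(\phi)+4\gamma q_{x_t}(\phi)\Big)+36S\iota .
\]
For $v,v'\in[2,3]$, Taylor's theorem gives $v\log(v'/v)\le(v'-v)-(v'-v)^2/9$. Hence $(2+\rho(s))d_x(\phi)\le d_x(\rho)-q_x(\rho)/9$. Also $q_x(\phi)\le q_x(\rho)/4$. Each summand on the right is therefore at most
\[
d_{x_t}(\rho)-\tfrac1{18}q_{x_t}(\rho)=36\,\psi_{x_t}(\rho/36).
\]
By \eqref{eq:e3} and Lemma~\ref{lem:ons}, the whole right side is at most $36(\log W_I+3S\iota)$. With \eqref{eq:low}, this gives
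\begin{equation}\label{eq:JU}
J_U\le B:=108\,(\log W_I+3S\iota)/\lambda_\ell .
\end{equation}
The bound $B$ does not depend on the moment chosen. Also $B\ge S$, because $\log W_I\ge-S\iota$.

\emph{Step 4: counting all new threads.} List the states at which this fill creates threads as $\sigma_1,\sigma_2,\dots$, in reverse order of the time of their last new thread. Let $j_k$ be the number of threads created at $\sigma_k$. Consider the moment just before the last of these is created.

The set $U$ only shrinks during the fill, so at that moment it contains $\sigma_1,\dots,\sigma_k$. By the selection rule, each of these states has already received at least $j_k-1$ new threads. Thus \eqref{eq:JU} gives $k(j_k-1)\le B$, and
\[
\sum_kj_k\le S+B(1+\log S)\le C\iota B .
\]
The lemma follows from $1/\lambda_\ell\le\iota\max\{1,2^\ell/\Lambda\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:travel}}\label{app:travel}
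\begin{proof}
The binary relative entropy satisfies $\mathrm{kl}(\alpha,\alpha')\ge(\sqrt\alpha-\sqrt{\alpha'})^2$. By Chernoff's bound, $P(\cdot|x)\in\mathcal C_x$ for all $x$ throughout the epoch, except with probability $2S^2A\iota e^{-\iota}\le\epsilon/2$. Assume this event.

Optional stopping along a fastest policy to $s^\dagger$ shows that every feasible point of \eqref{eq:lp} has $V\le D$. The feasible set contains $0$ and is closed under pointwise maxima, so the optimal $V$ lies in $[0,D]^\cS$. Each $s\ne s^\dagger$ has a tight constraint, since otherwise $V(s)$ could be increased.

Consider a travel step with pair $x=(s,a)$, which the routine has played $k$ times before. Let $p\in\mathcal C_x$ give the tight constraint, so that $\langle p,V\rangle-V(s)=-1$. Write $P=P(\cdot|x)$ and $q=q_x(V)$. Both $p$ and $P$ lie in $\mathcal C_x$, so
\[
\sum_{s'}\big(\sqrt{P(s')}-\sqrt{p(s')}\big)^2\le\omega:=\frac{8S\iota}{k+1}.
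\]
Coordinatewise, $|P-p|\le2\sqrt P\,|\sqrt P-\sqrt p|+(\sqrt P-\sqrt p)^2$. The Cauchy--Schwarz inequality then gives
\[
d_x(V)\le-1+2\sqrt{\omega q}+\omega D .
\]
Let $v=2D-V\in[D,2D]^\cS$ and $u=v^2/(64D^2)\in[0,\frac1{16}]^\cS$. We have $d_x(v^2)=q-2v(s)d_x(V)$ and $q_x(u)\le q/(256D^2)$. Hence
\[
64D^2\psi_x(u)\ge2D-8D\sqrt{\omega q}-4D^2\omega+q/2\ge2D-36D^2\omega ,
\]
and so $\psi_x(u)\ge1/(32D)-\omega$.

Apply (C2) with $z=\iota$ to the increments of $u$ over the travel steps, using (P3). To define the sequence off the confidence event, set $u=0$ whenever \eqref{eq:lp} has no optimal solution in $[0,D]^\cS$. This application fails with probability at most $e^{-\iota}\le\epsilon/2$.

The increments telescope on each stretch of a trip during which $V$ is fixed, and there are at most $J+SA\iota$ such stretches. The values of $\omega$ sum to at most $8S^2A\iota(1+\log\Lambda)\le8S^2A\iota^2$. So the number $N'$ of travel steps satisfies
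\[
\frac{N'}{32D}\le8S^2A\iota^2+\frac{J+SA\iota}{16}+\iota .\qedhere
\]
\end{proof}

\end{document}
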